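# Multi-Stage Hybrid Federated Learning at the Optimal Linear Rate over Fog Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage hybrid federated learning (MH-FL), due to Hosseinalipour et al., trains a model over a hierarchy of clusters. Each cluster runs $\theta$ rounds of device-to-device (D2D) consensus and reports through one sampled node. The convergence bound of MH-FL has an unaccelerated rate and an error term that grows with the network. We develop a variant that converges linearly to the exact optimum, in expectation, for every fixed $\theta\ge1$, while still uploading one vector per D2D cluster. Let the local losses be smooth and convex, let $\kappa$ be the condition number, and let the time-varying D2D graphs have spectral gap at least $1/\chi$. Accuracy $\epsilon$ is then reached in
$$O\Big(\big(\sqrt\kappa+\sqrt{\kappa\chi}/\theta+\chi/\theta^2\big)\log(1/\epsilon)\Big)$$
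global iterations, whatever the depth of the hierarchy, the number of devices and the cluster sizes. We prove a matching lower bound for linear-span methods, even those with unlimited message sizes. We also show that no guarantee valid for every realization of the sampling can be independent of the depth. Nodes may change clusters once every $O(1+\chi/\theta^2)$ iterations, and at every iteration if $\theta^2\ge11\chi$. A slower variant allows changes at every iteration for all $\theta$.

## I. Introduction

Federated learning trains a machine learning (ML) model on data that remain at the devices that collected them [1]. In its usual form, every device uploads an update to a server in every round. In a fog network, such uploads cross several layers of base stations and edge servers, and they cost far more than D2D exchanges between nearby nodes. We ask how fast a model can be trained when each cluster, in every layer, makes only one upload per iteration.

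### A. MH-FL: Federated Learning across Fog Layers

Hosseinalipour et al. [2] introduced this architecture and the method MH-FL. For a $\mu$-strongly convex and $\eta$-smooth global loss $F$, with $\kappa=\eta/\mu$ and $\Delta_0=F(w^0)-F^*$, their Theorem 1 gives
$$F(w^k)-F^*\le\Big(1-\frac1\kappa\Big)^k\Delta_0+\frac{\eta\Phi}{2D^2}\sum_{t=0}^{k-1}\Big(1-\frac1\kappa\Big)^t\sum_C|C|^3\lambda_C^{2\theta_C}\Upsilon_C^2. \tag{1}$$
Here $D$ is the number of data points and $\Phi$ is the number of nodes above the device layer. The inner sum runs over the D2D clusters of iteration $k-t$. Cluster $C$ has consensus factor $\lambda_C$, performs $\theta_C$ rounds, and has parameter divergence $\Upsilon_C$.

With heterogeneous data and fixed $\theta_C$, the second term does not vanish, and it collects a contribution from every cluster. Exact convergence is obtained in [2] either by increasing the D2D rounds as the gradient shrinks, or at rate $O(1/k)$ with a decaying step size.

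### B. Related Work

Later analyses of semi-decentralized learning mostly concern a single layer of clusters. They cover local updates [3], time-varying directed graphs [4], probabilistic server access [5] and different downlink rules [6].

The closest result that we know is SD-GT [7], which removes heterogeneity assumptions by gradient tracking and converges linearly for strongly convex local losses. It treats one layer of clusters with fixed membership. Its bound [7, Thm. 2] requires at least order $\kappa\log(1/\epsilon)$ aggregations, and it degrades polynomially with the sampled fraction of a cluster and with the spectral gap. SD-GT also handles stochastic gradients and a more limited downlink, which we do not study. Hierarchical methods with tier-wise corrections [8] or arbitrary depth [9] do not use consensus followed by a single sampled upload.

Without a server, the optimal number of communication rounds is of order $\sqrt{\kappa\chi}\log(1/\epsilon)$ on fixed graphs [10] and $\chi\sqrt\kappa\log(1/\epsilon)$ on time-varying graphs [11]. Slowly varying graphs are studied in [12].

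Several of our tools are borrowed. Chebyshev consensus is used in [10], zero-sum corrections at each tier in [7], [8], and tracking recursions in [13]. Our server update adapts Katyusha [14] and its combination with learned shifts in ADIANA [15]. Our lower bounds use Nesterov's chain function [16], split between devices as in [10], [17] and replicated in separate blocks as in [18]. The idea of a moving bottleneck comes from [11]. The new ingredients are an energy identity that bounds the sampling noise of all layers together, a correction scheme built on it, and a graph sequence that delays many chains at once.

### C. Summary of Contributions

- We develop accelerated MH-FL (AMH-FL). Its bound has no error floor, has $\sqrt\kappa$ in place of $\kappa$, and does not involve the depth or size of the network (Theorem 1).
- We prove that its linear rate is optimal up to an absolute constant, for every number of D2D rounds (Theorem 2).
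- We prove that under worst-case sampling, which (1) allows, the number of iterations must grow linearly with the depth (Proposition 1).
- We obtain depth-independent linear convergence for every $\theta$ when the clusters are rebuilt at every iteration (Proposition 2). For small $\theta$, this last rate does not match our lower bound.

## II. System Model and Problem Formulation

We recall the network of [2] (Sec. II-A), the learning task (Sec. II-B) and the permitted communications (Sec. II-C).

### A. Network Architecture and Graph Model

The nodes form a tree with layers $0,\dots,L$. Layer $0$ is the server and layer $L$ consists of the devices. The children of each node above layer $L$ form a nonempty *cluster*. Nodes may move between the clusters of their layer, which changes the tree.

At each iteration, a cluster is in limited uplink transmission (LUT) mode, where it has a connected undirected D2D graph, or in extensive uplink transmission (EUT) mode. The tree, modes, graphs and consensus matrices are fixed during an iteration. They may depend on everything that happened in earlier iterations.

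### B. Machine Learning Task

Device $n$ holds a fraction $\pi_n>0$ of the data and a differentiable loss $f_n$ on $\mathbb R^M$, or on any real Hilbert space. The goal is to minimize $F=\sum_n\pi_nf_n$. We write $w^*$ for the minimizer and $F^*=F(w^*)$. The weight $\pi_n$ of any other node is the total weight of the devices below it.

A *field* on a layer assigns a vector $v(n)$ to each node of that layer. We write
$$\|v\|^2=\sum_n\pi_n\|v(n)\|^2,\qquad \bar v=\sum_n\pi_nv(n),\qquad \operatorname{Var}(v)=\|v-\bar v\|^2 .$$
The gradient field on the devices is $G(x)=(\nabla f_n(x))_n$.

### C. Intra- and Inter-Layer Communications

In one global iteration, each device evaluates one gradient, and the layers then act from the bottom up. An LUT cluster performs $\theta$ D2D rounds, after which its parent hears from one child. The parent of an EUT cluster hears from all its children. Finally, from the top down, each parent broadcasts to its children. As in [2], we measure complexity in global iterations.

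## III. Accelerated Multi-Stage Hybrid Federated Learning (AMH-FL)

We describe the method (Secs. III-A and III-B), analyze it (Sec. III-C), and explain how clusters choose their D2D rounds (Sec. III-D).

### A. Distributed Consensus within Clusters

An LUT cluster has a consensus matrix $V$ with factor $\lambda\in(0,1)$, specified in Assumption 2 below. In $\theta$ rounds it applies
$$W=\frac{I+\mathsf C_\theta(V/\lambda)}{1+\mathsf C_\theta(1/\lambda)}, \tag{2}$$
where $\mathsf C_\theta$ is the Chebyshev polynomial of the first kind of degree $\theta$. In an EUT cluster, $W$ is exact $\pi$-weighted averaging, carried out by the parent.

On fields of layer $j$, let $W_j$ apply these matrices cluster by cluster. Let $\Pi_j$ be $\pi$-weighted averaging within each cluster, and let $P_j=I-\Pi_j$. Let $\iota_j$ copy the value of each layer-$j$ node to all devices below it.

### B. Local Aggregations and Propagation of Corrections

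An *upward pass* on a device field $v$ starts from $y_L=v$. Each parent $p$ independently samples a child $c_p$, choosing child $c$ with probability $\pi_c/\pi_p$, and sets
$$y_{j-1}(p)=(W_jy_j)(c_p),\qquad j=L,\dots,1. \tag{3}$$
The server obtains $y_0$.

Iterations are grouped into *epochs* $I_e=\{eT,\dots,eT+T-1\}$. Given $T\ge1$ and $q>0$, put $\alpha=2q$ and $\beta=1/(4T)$.

**Algorithm 1 (AMH-FL).** Set $z^0=w^0$, and $w^i=x^i=w^0$ for $i<0$. Set the device field $U_0=0$. At the start of each epoch $e$, set the fields $s_1,\dots,s_L$ to zero. For each $k\in I_e$:

1. The server broadcasts
$$x^k=\alpha z^k+\frac\beta T\sum_{i\in I_{e-1}}w^i+(1-\alpha-\beta)w^k. \tag{4}$$
2. The network runs an upward pass on $v^k=G(x^k)+U_e$, producing fields $y_j^k$ and the estimate $g^k=y_0^k$.
3. In the same D2D rounds, each layer updates $s_j\leftarrow W_j^k(s_j+y_j^k)$.
4. The server sets
$$z^{k+1}=\frac{z^k+qx^k-(q/\mu)g^k}{1+q},\qquad w^{k+1}=x^k+\alpha(z^{k+1}-z^k). \tag{5}$$

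At the end of the epoch, the devices set
$$U_{e+1}=U_e+\frac1T\sum_{j=1}^L\iota_j\Big(s_j-\sum_{k\in I_e}y_j^k\Big). \tag{6}$$

Each LUT cluster uploads one vector per iteration, and each D2D message contains two vectors. Update (6) costs one extra downlink vector per cluster per epoch: each node adds its own term to what it receives and forwards the sum.

### C. Theoretical Analysis of AMH-FL

**Assumption 1.** $F$ is $\mu$-strongly convex and $\eta$-smooth.

**Assumption 2.** The matrix $V$ of every LUT cluster satisfies: (i) $V_{mn}=0$ for distinct non-adjacent nodes; (ii) $V\mathbf 1=\mathbf 1$; (iii) $\pi_mV_{mn}=\pi_nV_{nm}$; and (iv) its eigenvalues on vectors of zero $\pi$-mean lie in $[-\lambda,\lambda]$.

When siblings have equal weights, these are the assumptions of [2]. Otherwise, a symmetric matrix $V_0$ with factor $\lambda_0$, as in [2], can be replaced by $V=I-\frac12\operatorname{diag}(\pi_{\min}/\pi_n)(I-V_0)$. Comparing quadratic forms gives Assumption 2 with $1-\lambda=(1-\lambda_0)\pi_{\min}/(2\pi_{\max})$, where the extremes are taken within that cluster only.

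We add one assumption to those of [2]. Let $B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

**Assumption 3.** For some $\ell>0$ and all $x,y$, $\operatorname{Var}(G(x)-G(y))\le2\ell B(x,y)$.

This holds if every $f_n$ is convex and $\ell$-smooth, by averaging the inequality [16, Thm. 2.1.5]
$$\|\nabla f_n(x)-\nabla f_n(y)\|^2\le2\ell\big(f_n(x)-f_n(y)-\langle\nabla f_n(y),x-y\rangle\big).$$
It also holds for nonconvex $f_n$, with $\ell=\delta^2/\mu$, if every $\nabla f_n-\nabla F$ is $\delta$-Lipschitz. It places no bound on the differences between the devices' gradients.

Define
$$\tau=\max\Big\{1,\frac1{\theta^2(1-\lambda)}\Big\},\qquad \mathcal K=\max\Big\{\tau,\ \sqrt\kappa,\ \sqrt{\tau\ell/\mu}\Big\},\qquad \rho=\frac2{1+\mathsf C_\theta(1/\lambda)} .$$
We have $|\mathsf C_\theta|\le1$ on $[-1,1]$. Convexity on $[1,\infty)$ and $\mathsf C_\theta'(1)=\theta^2$ give $\mathsf C_\theta(1/\lambda)\ge1+\theta^2(1-\lambda)$. Hence $W_j$ is self-adjoint for the weighted inner product, and
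$$W_j\Pi_j=\Pi_jW_j=\Pi_j,\qquad 0\preceq W_jP_j\preceq\rho P_j,\qquad \frac{\rho}{1-\rho}\le2\tau. \tag{7}$$

#### 1) General convergence bound

Our main result is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\theta\ge1$. Choose*
$$T=\Big\lceil\frac{36\rho^2}{1-\rho^2}\Big\rceil,\qquad \frac1q=\max\Big\{4T,\ 2\sqrt\kappa,\ 19\rho\sqrt{T\ell/\mu}\Big\}. \tag{8}$$
*Suppose that the tree changes only between epochs. The graphs and modes may change at every iteration. Then, with $\zeta^2=\operatorname{Var}(G(w^0))$, for all $k\ge0$,*
$$\mathbb E F(w^k)-F^*\le(1+q)^{-k}\Big(4\Delta_0+\frac{5q\rho^2\zeta^2}{\mu}\Big). \tag{9}$$
*Moreover, $T\le37\tau$ and $1/q\le148\,\mathcal K$.*

**Remark 1.** The energy identity behind Theorem 1 also applies to MH-FL itself. Suppose that siblings have equal weights and are sampled uniformly. Under Assumptions 1 and 2 alone, the unchanged method with step size $1/\eta$ satisfies
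$$\mathbb EF(w^k)-F^*\le\Big(1-\frac1\kappa\Big)^k\Delta_0+\frac{\lambda^{2\theta}}{2\eta}\sum_{t=0}^{k-1}\Big(1-\frac1\kappa\Big)^t\,\mathbb E\operatorname{Var}\big(G(w^{k-1-t})\big). \tag{10}$$

**Main takeaways.** The network enters (9) through the single number $\rho$. Heterogeneity enters through the initial value $\zeta$, so it affects the iteration count only logarithmically. Depth disappears for two reasons. The variance of a field splits orthogonally among the layers. Also, sampling noise that disturbs a layer is partly removed by that layer's consensus, so the total disturbance over all layers stays bounded.

#### 2) Optimality of the rate

**Definition 1.** In a *linear-span method*, each node has a memory, which is a linear subspace and is initially $\{0\}$. Iterations follow Sec. II-C. At the start of each one, a device may add its gradient at one point of its memory. Every transmission adds the sender's entire memory to the receiver's. Parents may choose the sampled children in any adaptive or random way. The output $w^k$ lies in the server's memory after $k$ iterations.

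This class contains MH-FL and AMH-FL started at $0$. As in [10], [16], the hard instances live in a space of square-summable sequences. The next result is proved in Appendix B.

**Theorem 2.** *Fix $L,\theta\ge1$, $\lambda\in(0,1)$, $\eta\ge2\mu$ and $0<\ell\le\tau\eta$. There are a constant $c_0>0$ and an instance of depth $L$ satisfying Assumptions 1–3, with equal device weights, a fixed tree and a periodic graph sequence known in advance, on which every realization of every linear-span method satisfies*
$$F(w^k)-F^*\ge c_0\exp(-2100\,k/\mathcal K)\qquad\text{for all }k\ge0 .$$

In this range, which includes the standard case $\ell=\eta$, the optimal iteration count is therefore $\Theta(\mathcal K\log(1/\epsilon))$ as $\epsilon\to0$.

Bound (1) holds for every realization of the sampling, whereas (9) holds in expectation. This change cannot be avoided (see Appendix C).

**Proposition 1.** *Fix $L\ge2$, $\theta\ge1$ and $\ell=\eta\ge2\mu$. There are a constant $c_0>0$, a static instance of depth $L$ satisfying Assumptions 1–3 with $\tau\le16$, and a choice of sampled children under which every linear-span method satisfies*
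$$F(w^k)-F^*\ge c_0\exp\Big(-\frac{16k}{(L-1)\sqrt\kappa}\Big)\qquad\text{for all }k\ge0 .$$

On the same instance, AMH-FL with random sampling needs only $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

#### 3) Relationship between global iterations and D2D rounds

**Corollary 1.** *In Theorem 1, let all $f_n$ be convex and $\eta$-smooth, and put $\chi=1/(1-\lambda)$. The expected gap is at most $\epsilon(\Delta_0+\zeta^2/\mu)$, for $\epsilon\le1/2$, after*
$$O\Big(\big(\sqrt\kappa+\sqrt{\kappa\chi}/\theta+\chi/\theta^2\big)\log(1/\epsilon)\Big)$$
*iterations. If $\theta^2\ge11\chi$, then $T=1$, so the tree may change at every iteration, and $1/q\le4\sqrt\kappa$.*

The first claim is (9) with $\ell=\eta$. The second follows from (8), because $\rho\le2/13$ in that case.

By Theorem 2, order $\sqrt\chi$ rounds per iteration are also necessary for the centralized rate. At the other extreme, $\theta=1$ gives $O((\chi+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations. One sampled upload per cluster thus suffices to go below the serverless complexity $\chi\sqrt\kappa\log(1/\epsilon)$ of [11].

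#### 4) Unrestricted node mobility

When the tree changes within epochs, we keep the tracking state at the devices. They hold a field $b$, set to zero at the start of each epoch. Step 3 is replaced by a second upward pass on $b+v^k$, with the same samples, which produces fields $y'_j$. The updates, per iteration and per epoch respectively, are
$$b\leftarrow b+v^k-(1-\rho)\sum_{j=1}^L\iota_j(I-W_j^k)y_j',\qquad U_{e+1}=U_e+\frac1T\Big(b-\sum_{k\in I_e}v^k\Big). \tag{11}$$
Every message now contains two vectors. The following is proved in Appendix D.

**Proposition 2.** *Let Assumptions 1–3 hold, and let the tree change arbitrarily between iterations. Take $T=\lceil4/(1-\rho)^2\rceil$, and define $q$ from this $T$ as in (8). Then variant (11) satisfies (9), and $1/q=O(\tau^2+\sqrt\kappa+\tau\sqrt{\ell/\mu})$.*

### D. Distributed Tuning of the D2D Rounds

The upper bounds use the consensus step only through (7). The server can therefore announce a target $\tau\ge1$ and set $\rho=2\tau/(1+2\tau)$. A cluster with current factor $\lambda_C$ then applies (2) with its own $\lambda_C$ and
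$$\theta_C=\big\lceil(\tau(1-\lambda_C))^{-1/2}\big\rceil$$
rounds. Unlike the control rules of [2], this needs no estimate of parameter divergences or gradient norms.

## IV. Conclusion and Future Work

We determined, up to an absolute constant, the best linear rate of linear-span methods on the multi-stage hybrid architecture with time-varying D2D graphs. It is attained with a fixed number of D2D rounds and one uploaded vector per LUT cluster, and it does not depend on the depth.

One gap remains in our model. If the tree changes at every iteration and $\theta\ll\sqrt\chi$, Proposition 2 has $\tau^2$ where the lower bound has $\tau$. Stochastic gradients and an experimental evaluation are also left for future work.

## Appendix A: Proof of Theorem 1

Part I analyzes one upward pass. Part II shows that one epoch of corrections contracts the variance. Part III combines this contraction with the server update.

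### Part I: The Energy Identity

Fix the tree, the matrices and a device field $v$. Let $\bar y_j(n)$ be the weighted average of $v$ over the devices below node $n$ of layer $j$. Let $\xi_j=y_j-\bar y_j$, so that $\xi_L=0$ and $\xi_0=y_0-\bar v$.

Since $\iota_j\Pi_j\bar y_j=\iota_{j-1}\bar y_{j-1}$, telescoping gives
$$v-\bar v=\sum_{j=1}^L\iota_jP_j\bar y_j. \tag{12}$$
Each $\iota_j$ is an isometry. A field $\iota_jP_ja_j$ has zero average below every node of layer $j-1$. Fields in the range of $\iota_i$ with $i<j$ are constant on those sets. Hence, for any fields $a_j$, the sum $\sum_j\iota_jP_ja_j$ has mean zero and
$$\Big\|\sum_{j}\iota_jP_ja_j\Big\|^2=\sum_{j}\|P_ja_j\|^2. \tag{13}$$
In particular, $\sum_j\|P_j\bar y_j\|^2=\operatorname{Var}(v)$.

**Lemma 1.** *We have $\mathbb E\xi_j=0$ for all $j$, and*
$$\mathbb E\|\xi_0\|^2+\sum_{j=1}^L\mathbb E\big(\|\xi_j\|^2-\|W_j\xi_j\|^2\big)=\sum_{j=1}^L\|W_jP_j\bar y_j\|^2\le\rho^2\operatorname{Var}(v). \tag{14}$$
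*Consequently, with $\omega=\rho^2/(1-\rho^2)$,*
$$\mathbb E\|y_0-\bar v\|^2\le\rho^2\operatorname{Var}(v),\qquad \sum_{j=1}^L\mathbb E\|P_j\xi_j\|^2\le\omega\operatorname{Var}(v). \tag{15}$$

*Proof.* We have $\bar y_{j-1}(p)=(\Pi_j\bar y_j)(c_p)$ and $W_j\Pi_j=\Pi_j$. So (3) gives
$$\xi_{j-1}(p)=(W_j\xi_j+W_jP_j\bar y_j)(c_p).$$
The sample $c_p$ is independent of $\xi_j$. Averaging over $c_p$ gives the cluster mean of $\xi_j$, so $\mathbb E\xi_{j-1}=0$ by induction from $j=L$.

Now take the squared norm of the display, multiply by $\pi_p$, sum over $p$ and take expectations. Since $\pi_p\Pr(c_p=c)=\pi_c$,
$$\mathbb E\|\xi_{j-1}\|^2=\mathbb E\|W_j\xi_j+W_jP_j\bar y_j\|^2=\mathbb E\|W_j\xi_j\|^2+\|W_jP_j\bar y_j\|^2 .$$
Summing over $j$ gives (14). Finally, (7) implies $\|\xi_j\|^2-\|W_j\xi_j\|^2\ge(1-\rho^2)\|P_j\xi_j\|^2$, which gives (15). ∎

The proof did not use positivity of $W_j$. It therefore applies to $W=V^\theta$ with $\rho=\lambda^\theta$. In the setting of Remark 1, the MH-FL update is $w^{k+1}=w^k-y_0/\eta$, where $y_0$ comes from such a pass on $G(w^k)$. Smoothness gives
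$$F(w^{k+1})\le F(w^k)-\frac{\|\nabla F(w^k)\|^2}{2\eta}+\frac{\|\xi_0\|^2}{2\eta}.$$
Together with $\|\nabla F\|^2\ge2\mu(F-F^*)$ and (15), this proves (10).

### Part II: Contraction over One Epoch

From now on, Lemma 1 is applied conditionally on everything that precedes the samples of the current iteration. Put
$$\sigma_k^2=\mathbb E\operatorname{Var}(v^k),\qquad \widehat G_e=\frac1T\sum_{k\in I_e}G(x^k).$$

**Lemma 2.** *For every $e\ge0$, the field $U_e$ has mean zero, and*
$$\mathbb E\operatorname{Var}(\widehat G_e+U_{e+1})\le\frac1{4T}\sum_{k\in I_e}\sigma_k^2. \tag{16}$$

*Proof.* Number the iterations of the epoch $t=1,\dots,T$, and let $Q=\sum_t\sigma_t^2$. The operators $P_j$ and $\iota_j$ are fixed during the epoch.

Consensus preserves cluster means. So, at the end of the epoch, $s_j-\sum_ty_j^t$ lies in the range of $P_j$, and (6) preserves the zero mean. By (6),
$$T(\widehat G_e+U_{e+1})=\sum_tv^t+\sum_j\iota_jP_j\Big(s_j-\sum_ty_j^t\Big).$$
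By (12), the centered part of this field is $\sum_j\iota_jP_j(s_j-\sum_t\xi_j^t)$.

Stack the layers $1,\dots,L$ into one vector, with squared norms adding, and drop the index $j$. By (13),
$$T^2\operatorname{Var}(\widehat G_e+U_{e+1})=\Big\|Ps-\sum_tP\xi^t\Big\|^2 .$$
Since $P$ commutes with each $W^t$, we have $Ps=a_T+d_T$, where $a_0=d_0=0$ and
$$a_t=W^t(a_{t-1}+P\bar y^t),\qquad d_t=W^t(d_{t-1}+P\xi^t).$$

By (7) and (13), $\|a_T\|\le\sum_t\rho^{T-t+1}\operatorname{Var}(v^t)^{1/2}$. The Cauchy–Schwarz inequality then gives $\mathbb E\|a_T\|^2\le\omega Q$.

The vectors $P\xi^t$ are martingale differences, and $\|W^t\|\le1$. Hence
$$\mathbb E\|d_t\|^2\le\mathbb E\|d_{t-1}\|^2+\mathbb E\|P\xi^t\|^2 .$$
By (15), both $\mathbb E\|d_T\|^2$ and $\mathbb E\|\sum_tP\xi^t\|^2$ are at most $\omega Q$.

The triangle inequality now bounds the left side of (16) by $9\omega Q/T^2$. This is at most $Q/(4T)$ because $T\ge36\omega$. ∎

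### Part III: The Final Convergence Bound

This part uses only Lemma 1, the conclusions of Lemma 2, and the formula for $q$ in (8). Since $U_e$ has mean zero, the error $\varepsilon^k=g^k-\nabla F(x^k)$ has conditional mean zero, and $\mathbb E\|\varepsilon^k\|^2\le\rho^2\sigma_k^2$.

Let $\Gamma=1+q$. For $k\in I_e$ define
$$\Delta_k=\mathbb EF(w^k)-F^*,\qquad Z_k=\mu\,\mathbb E\|z^k-w^*\|^2,$$
$$R_k=\frac1T\sum_{i\in I_{e-1}}\mathbb EB(w^i,x^k),\qquad R_k'=\mathbb EB(w^k,x^k).$$
For $i<0$ we have $\Delta_i=\Delta_0$ and $R_i'=0$.

*One iteration.* Write $x=x^k$, $g=g^k$ and $d=z^{k+1}-z^k$. Since $4\kappa q^2\le1$, we have $\eta\alpha/2\le\mu/(4q)$. Also $-\langle\varepsilon^k,d\rangle\le\frac q\mu\|\varepsilon^k\|^2+\frac\mu{4q}\|d\|^2$. Smoothness therefore gives
$$F(w^{k+1})\le F(x)+\alpha\Big[\langle g,d\rangle+\frac\mu{2q}\|d\|^2+\frac q\mu\|\varepsilon^k\|^2\Big].$$
By (5), $z^{k+1}$ minimizes the quadratic
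$$\phi(z)=\langle g,z-z^k\rangle+\frac\mu2\|z-x\|^2+\frac\mu{2q}\|z-z^k\|^2 .$$
The first two terms in the bracket are thus at most
$$\phi(z^{k+1})=\phi(w^*)-\frac{\mu\Gamma}{2q}\|z^{k+1}-w^*\|^2 .$$
By unbiasedness and strong convexity, the conditional mean of $\phi(w^*)$ is at most
$$F^*-F(x)+\langle\nabla F(x),x-z^k\rangle+\frac\mu{2q}\|z^k-w^*\|^2 .$$
By (4),
$$\alpha(x-z^k)=\frac\beta T\sum_{i\in I_{e-1}}(w^i-x)+(1-\alpha-\beta)(w^k-x).$$
Apply $\langle\nabla F(x),w-x\rangle=F(w)-F(x)-B(w,x)$ to each term. The multiples of $F(x)$ cancel. Since $\alpha=2q$ and $1-\alpha-\beta\ge1/4\ge\beta$, we obtain
$$\Delta_{k+1}+\Gamma Z_{k+1}\le(1-\alpha-\beta)\Delta_k+\frac\beta T\sum_{i\in I_{e-1}}\Delta_i+Z_k-\beta(R_k+R_k')+\frac{2q^2\rho^2}\mu\sigma_k^2. \tag{17}$$

*The accumulated variance.* For $k\in I_e$,
$$v^k=(\widehat G_{e-1}+U_e)+\frac1T\sum_{i\in I_{e-1}}\big(G(x^k)-G(w^i)\big)+\frac1T\sum_{i\in I_{e-1}}\big(G(w^i)-G(x^i)\big).$$
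By convexity, the variance of this sum is at most the sum of the three variances with coefficients $2,4,4$. Convexity again and Assumption 3 give
$$\sigma_k^2\le2\,\mathbb E\operatorname{Var}(\widehat G_{e-1}+U_e)+8\ell R_k+\frac{8\ell}T\sum_{i\in I_{e-1}}R_i'. \tag{18}$$
The first term equals $2\zeta^2$ for $e=0$, and is bounded by (16) for $e\ge1$.

Fix $K\ge1$, and let $\Lambda=\Gamma^T\le\exp(1/4)<4/3$. Put
$$\Sigma=\sum_{k=0}^{K-1}\Lambda^{\lfloor k/T\rfloor}\sigma_k^2,\qquad S=\sum_{k=0}^{K-1}\Gamma^k(R_k+R_k').$$
Multiply (18) by $\Lambda^e$ and sum over $k<K$. Each index $i$ occurs for at most $T$ values of $k$, so
$$\Sigma\le2T\zeta^2+\tfrac\Lambda2\Sigma+8\ell\Lambda S .$$
Thus $\Sigma\le6T\zeta^2+32\ell S$, and $\sum_{k<K}\Gamma^k\sigma_k^2\le\Lambda\Sigma\le8T\zeta^2+43\ell S$. By (8), $86q^2\rho^2\ell/\mu\le86/(361T)\le\beta$ and $4qT\le1$. Therefore
$$\frac{2q^2\rho^2}\mu\sum_{k=0}^{K-1}\Gamma^k\sigma_k^2\le\beta S+\frac{4q\rho^2\zeta^2}\mu. \tag{19}$$

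*Summation.* Multiply (17) by $\Gamma^k$ and sum over $0\le k<K$. The $Z$ terms telescope, and (19) cancels the term $-\beta S$.

For $0\le i<K$, the coefficient of $\Delta_i$ on the right is at most
$$\Gamma^{i-1}\big[\Gamma(1-\alpha-\beta)+\beta\Gamma^{2T}\big]\le\Gamma^{i-1}(1-\alpha+2q)=\Gamma^{i-1},$$
where we used $\Gamma^{2T}\le1+4Tq$. For $i\ge1$, this is cancelled by the left side.

The indices $i<0$ contribute at most $\beta T\Lambda\Delta_0\le\Delta_0/3$. Strong convexity gives $Z_0\le2\Delta_0$. Hence
$$\Gamma^{K-1}\Delta_K\le\Big(\frac1\Gamma+\frac73\Big)\Delta_0+\frac{4q\rho^2\zeta^2}\mu .$$
Multiplying by $\Gamma\le5/4$ proves (9).

Finally, (7) gives $\omega=\frac\rho{1+\rho}\cdot\frac\rho{1-\rho}\le\tau$. So $T\le37\tau$ and $1/q\le148\,\mathcal K$. ∎

## Appendix B: Proof of Theorem 2

### Part I: Chain Functions

For a square-summable sequence $x=(x_1,x_2,\dots)$, put $x_0=1$ and
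$$\psi_{\rm o}(x)=\frac12\sum_{i\ge1\text{ odd}}(x_i-x_{i-1})^2,\qquad \psi_{\rm e}(x)=\frac12\sum_{i\ge2\text{ even}}(x_i-x_{i-1})^2 .$$
Both functions are convex and $2$-smooth.

The *reach* of a vector is its largest nonzero index, or $0$ for the zero vector. The reach of a memory is the largest reach of its elements. Taking $\nabla\psi_{\rm o}$ can raise the reach only from an even value to the next integer. Taking $\nabla\psi_{\rm e}$ can raise it only from an odd value to the next integer.

For $b>0$, let $\Psi_b(x)=\frac\mu2\|x\|^2+b(\psi_{\rm o}+\psi_{\rm e})(x)$. This function is $\mu$-strongly convex and $(\mu+4b)$-smooth. Its minimizer is $x_i=\exp(-\nu i)$, where $2\cosh\nu=2+\mu/b$. Hence any $x$ of reach at most $m$ satisfies
$$\Psi_b(x)-\min\Psi_b\ge\frac\mu2\exp(-2\nu(m+1)),\qquad \nu\le\min\big\{\sqrt{\mu/b},\ \log(2+\mu/b)\big\}. \tag{20}$$

Suppose first that $\mathcal K\le45\sqrt\kappa$. Take a single device with loss $\Psi_{\eta/8}$. The reach grows by at most one per iteration, and $2\nu\le2\sqrt{8/\kappa}\le255/\mathcal K$. The theorem then follows from (20).

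From now on, let $\mathcal K>45\sqrt\kappa$. Since $\ell\le\tau\eta$ implies $\mathcal K\le\tau\sqrt\kappa$, we have $\tau>45$. Put $h=\lfloor\tau/45\rfloor$, so that
$$h\ge\tau/90,\qquad 45h\theta^2\le1/(1-\lambda).$$
Let $r\ge1$ be an integer to be chosen later, and let $J=rh$.

### Part II: The Graph Sequence

All devices form one LUT cluster, and every higher layer has a single node. The devices are divided into $J$ *arms* of $2^rh\theta$ devices each, and a *base* of $J2^rh\theta$ devices. In each arm, fix a *tip* of $h\theta$ devices.

The graph sequence has period $J$. A period consists of phases $i=0,\dots,r-1$, each with iterations $t=0,\dots,h-1$. At iteration $t$ of phase $i$, the graph is as follows.

- Each arm contains $2^i$ disjoint cliques, called *heads*, of $(h+t)\theta$ devices each. At the start of a period, its only head is the tip.
- Each head has a *stick*, which is a path on $\theta$ devices of its arm not yet used in this period. One end is joined to a device of the head, and the other to a device of the base. Distinct sticks are disjoint and are joined to distinct base devices.
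- All devices outside the heads and sticks form one clique, the *core*.

After each iteration, every head absorbs its stick. Between phases, every head, now of size $2h\theta$, splits into two equal heads. An arm thus uses at most $2^rh\theta$ devices.

For a real vector $u$ indexed by the devices, define
$$\mathcal E(u)=u^\top\mathcal Lu=\sum_{H}\sum_{n\in H}(u_n-u_H)^2+\sum_{\{m,n\}}(u_m-u_n)^2 .$$
Here $H$ ranges over the heads and the core, and $u_H$ is the mean of $u$ on $H$. The last sum runs over the edges incident to stick devices. The cliques are disjoint and these edges form disjoint paths, so $0\preceq\mathcal L\preceq5I$. We take $V=I-\mathcal L/5$.

Let $c$ be the mean of $u$ on the core. For a head $H$, the difference $u_H-c$ is a sum of $\theta+3$ differences: one inside $H$, then $\theta+1$ along edges, and one inside the core. Let $\mathcal E_H$ be the sum of their squares. These squares are distinct terms of $\mathcal E(u)$, so $\sum_H\mathcal E_H\le\mathcal E(u)$.

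By the Cauchy–Schwarz inequality, $(u_H-c)^2\le(\theta+3)\mathcal E_H$. The same bound holds for $(u_n-c)^2$ when $n$ is on the stick of $H$. A head and its stick contain at most $2h\theta$ devices, and
$$\sum_{n\in H}(u_n-c)^2=\sum_{n\in H}(u_n-u_H)^2+|H|(u_H-c)^2 .$$
It follows that
$$\sum_n(u_n-c)^2\le\big(1+2h\theta(\theta+3)\big)\mathcal E(u)\le9h\theta^2\,\mathcal E(u).$$
On vectors of mean zero, the eigenvalues of $V$ therefore lie in $[0,1-1/(45h\theta^2)]\subseteq[0,\lambda]$. So Assumption 2 holds.

### Part III: The Losses and the Progress Bound

The variable $x$ has one block $x^A$, a square-summable sequence, for each arm $A$. Assign to each arm its own $h\theta$ base devices, called its *anchors*. Let $a=\ell/180$ and $f_n(x)=\frac\mu2\|x\|^2+\varphi_n(x)$, where
$$\varphi_n(x)=\begin{cases}a\psi_{\rm o}(x^A),&n\text{ in the tip of }A,\\ a\psi_{\rm e}(x^A),&n\text{ an anchor of }A,\\ 0,&\text{otherwise.}\end{cases}$$
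Then $F(x)=\sum_A\Psi_b(x^A)$ with $b=a/(2^{r+1}J)$.

Since $4b\le a/h\le\eta/2$, Assumption 1 holds. Each $\varphi_n$ is convex and $2a$-smooth, and the common quadratic does not affect the variance. So $\operatorname{Var}(G(x)-G(y))\le4aB(x,y)$, and Assumption 3 holds.

Fix a realization of the first $k$ iterations. Some arm $A$ contains the sampled device in at most $k/J$ of them. Below, reach refers to the block $x^A$. Cut the time axis after each iteration that ends a period or samples from $A$. This gives at most $1+2k/J$ segments.

We claim that the largest reach in the network grows by at most $2$ in each segment. Let $m$ be its value at the start of the segment, rounded up to an even number. We show by induction that, at the start of each iteration of the segment:

- all memories have reach at most $m+1$;
- all memories outside the heads of $A$ have reach at most $m$.

Gradient evaluations preserve both properties. Indeed, the anchors lie outside the heads and cannot raise the even bound $m$. The tip lies inside the heads and cannot raise the odd bound $m+1$. No other loss raises the reach.

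The heads are at distance $\theta+1$ from the core. After $\theta$ D2D rounds, reach $m+1$ is therefore confined to the heads and sticks of $A$. Unless the segment ends here, these devices form the next heads of $A$, and the sampled device is outside $A$. The upload and broadcast then carry reach at most $m$. This completes the induction. Communication never raises the largest reach, so the claim follows.

The output thus has reach at most $2+4k/J$. By (20),
$$F(w^k)-F^*\ge\frac\mu2\exp(-6\nu)\exp(-8\nu k/J).$$
It remains to choose $r$.

- If $\mathcal K=\sqrt{\tau\ell/\mu}$, take $r=1$. Then $\nu\le\sqrt{720h\mu/\ell}$, so $8\nu/J\le8\sqrt{720\cdot90}/\mathcal K\le2100/\mathcal K$.
- If $\mathcal K=\tau$, take $r$ so large that $\log(2+2^{r+1}rh\mu/a)\le r$, which is possible because $\log2<1$. Then $\nu\le r$, so $8\nu/J\le8/h\le720/\mathcal K$. ∎

## Appendix C: Proof of Proposition 1

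Let every cluster be a path with positions $0,\dots,2\theta+1$, and give all devices equal weight. Take $V=I-\mathcal L/4$, where $\mathcal L$ is the path Laplacian. Then
$$1-\lambda=\sin^2\frac{\pi}{4\theta+4}\ge\frac1{16\theta^2},$$
so $\tau\le16$. Every parent always samples position $0$.

Call a node *far* if its position exceeds $\theta$. Call a device *slow* if, on its path to the server, at least $(L-1)/2$ of the nodes in layers $2,\dots,L$ are far. Half of each cluster is far. By symmetry, at least half of the devices below each layer-1 node are slow.

Give every device the loss $\frac\mu2\|x\|^2$. Add $\frac\eta4\psi_{\rm o}$ at the slow devices below one half of the layer-1 nodes. Add $\frac\eta4\psi_{\rm e}$ at the slow devices below the other half. All losses are convex and $\eta$-smooth. Also $F=\Psi_b$ with $b\ge\eta/16$, so $\nu\le4/\sqrt\kappa$.

Let $i\ge1$. Before reach $i+1$ first appears, a chain of transmissions must carry reach $i$ from a slow device that created it to a device below another layer-1 node. Every link leaving the subtree of a node is incident to that node. The chain therefore visits the ancestors of the slow device in order, up to layer $1$.

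Going from a far node to its parent requires more than $\theta$ D2D rounds in its cluster. So the parent is first visited in a later iteration than the far node. Consequently, reach $i+1$ first appears at least $(L-1)/2$ iterations after reach $i$ does. After $k$ iterations the reach is at most $1+2k/(L-1)$, and (20) gives the claim. ∎

## Appendix D: Proof of Proposition 2

Put $\gamma=1-\rho$ and $A_j=I-W_j$, so that $A_j=P_jA_j=A_jP_j$. For an upward pass on a field $v$, define
$$\mathcal Mv=v-\gamma\sum_j\iota_jA_jy_j .$$
This map preserves the mean. By (12), (13) and $\mathbb E\xi_j=0$,
$$\mathbb E\operatorname{Var}(\mathcal Mv)=\sum_j\|(I-\gamma A_j)P_j\bar y_j\|^2+\gamma^2\sum_j\mathbb E\|A_j\xi_j\|^2 .$$

On the range of $P_j$, the spectrum of $A_j$ lies in $[\gamma,1]$. So the first sum is at most $(1-\gamma^2)^2\operatorname{Var}(v)$. Since $0\preceq W_j\preceq I$, we have $A_j^2\preceq I-W_j^2$. By (14), the second sum is at most $\rho^2\operatorname{Var}(v)$. As $\gamma^2+\rho^2\le1$,
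$$\mathbb E\operatorname{Var}(\mathcal Mv)\le\big((1-\gamma^2)^2+\gamma^2\rho^2\big)\operatorname{Var}(v)\le(1-\gamma^2)\operatorname{Var}(v).$$
Both sides involve only device weights, so this estimate can be iterated while the tree changes.

The first update in (11) is $b\leftarrow\mathcal M(b+v^k)$. Hence $b-\sum_kv^k$ has mean zero, and so does every $U_e$. Number the iterations of an epoch $t=1,\dots,T$. At its end, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\operatorname{Var}(b)\le\Big(\sum_t(1-\gamma^2)^{(T-t+1)/2}\sigma_t\Big)^2\le\frac1{\gamma^2}\sum_t\sigma_t^2 .$$
Since $\widehat G_e+U_{e+1}=b/T$ and $T\ge4/\gamma^2$, inequality (16) holds.

Both conclusions of Lemma 2 are thus valid, and Part III of Appendix A yields (9). Finally, (7) gives $1/\gamma\le1+2\tau\le3\tau$. So $T\le37\tau^2$, which gives the stated bound on $1/q$. ∎
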